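# The Limits of Averaging in Semivarying Coefficient Models: Communication Thresholds for Root-$n$ Estimation

Claude

*Autonomous unpublished manuscript*

The constant coefficients of a semivarying coefficient model can be estimated at the root-$n$ rate by averaging raw estimators computed from small neighborhoods of the index. We ask what is possible when the sample is instead split at random: $m$ machines hold $N=n/m$ observations each, share a random seed, and may each send $b$ bits. The index has dimension $d$, the coefficient functions have Hölder smoothness $s>d/2$, and the local regression of the linear-part covariates on the other covariates has smoothness $t\in[0,d/2]$. The design is unknown and nondegenerate, and conditional fourth moments are bounded. Let $K_*=n^{d/(2s+2t)}$. Up to logarithmic factors, uniform root-$n$ estimation with one message per machine is possible if and only if $N\ge K_*$ or $b\ge N^{1-2t/d}$. With arbitrary interaction it is possible if and only if $N+mb\ge K_*$, and two stages suffice. Thus, for $t=0$ and without interaction, either averaging works or each machine needs about as many bits as it has observations. When the index is uniform and the covariates of the nonparametric part are conditionally orthonormal, we also determine both minimax rates up to logarithmic factors.

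*AMS subject classifications:* 62G05; 62G20; 62C20; 68Q11.

*Key words and phrases:* semivarying coefficient models; partially linear models; divide and conquer; communication constraints; undersmoothing; minimax rates.

## 1. INTRODUCTION

Varying coefficient models (Hastie and Tibshirani, 1993; Fan and Zhang, 1999) keep the interpretation of linear regression while letting the coefficients change with an index. If some coefficients do not change, one obtains the semivarying coefficient model

$$Y=X^Ta(U)+Z^T\theta+\varepsilon,\qquad E(\varepsilon\mid U,X,Z)=0, \tag{1.1}$$

where $U\in[0,1]^d$, $X\in\mathbb R^p$ and $Z\in\mathbb R^{p'}$. The choice $X\equiv1$ gives the partially linear model.

Zhang, Lee and Song (2002) estimated $\theta$ at the root-$n$ rate by a simple device. They computed many raw estimators, each with small bias and large variance, and averaged them. Each raw estimator uses a neighborhood in $U$, which need contain little more than $\log n$ observations. Efficient estimators were later given by Xia, Zhang and Tong (2004), Fan and Huang (2005) and Ahmad, Leelahanon and Li (2005). Peng, Xie and Zhao (2018) returned to local averaging for its speed.

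The same device underlies divide-and-conquer estimation, where the pieces of the sample are random and sit on different machines. See Zhang, Duchi and Wainwright (2015) for nonparametric regression, and Zhao, Cheng and Liu (2016) and Lv and Lian (2022) for partially linear models. These papers analyze particular procedures and restrict the number of machines. It is natural to ask whether such a restriction is a defect of averaging or applies to every short summary of the data. Lower bounds over all procedures are known for estimating a function (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020) and for testing (Szabó, Vuursteen and van Zanten, 2023). They do not answer the question, since $\theta$ is finite dimensional and $a$ need not be transmitted.

In this paper we answer it for model (1.1), assuming a nondegenerate design and bounded conditional fourth moments. Let $a$ have smoothness $s>d/2$, and let the regression of $Z$ on $X$ at a given $U$ have smoothness $t\in[0,d/2]$. Suppose that $m$ machines with a common random seed hold $N$ observations each and send $b$ bits each. Put $n=mN$ and $K_*=n^{d/(2s+2t)}$. The following statements concern uniform root-$n$ estimation and hold up to logarithmic factors.

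1. If $N\ge K_*$, averaging a fixed number of statistics from each machine suffices.
2. If $N<K_*$ and there is no interaction, $N^{1-2t/d}$ bits per machine are necessary and sufficient.
3. If $N<K_*$ and interaction is allowed, $mb\ge K_*$ is necessary and sufficient. Two stages reach this threshold.

So for $t<d/2$ the cost without interaction jumps from logarithmic to polynomial at the point where averaging stops working. The case $t=0$ corresponds to the conditions of Zhang, Lee and Song, who ask only for continuity of the design moments. In that case no substantial compression of the raw data is possible beyond the jump. In all three cases the procedures have the same limit law as the usual estimator based on the pooled sample.

To our knowledge, lower bounds of this kind were not available for the linear part. The closest result we know is that of Butucea, Rohde and Steinberger (2023). They showed that interaction changes the smoothness needed for root-$n$ estimation of $\int f^2$ under local privacy, with one observation per person. Dagan and Feldman (2020) separate interactive from noninteractive protocols for high-dimensional learning. Diakonikolas *et al.* (2019) and Li and Lyu (2025) prove communication and memory bounds for uniformity testing, where hidden signs are present only under the alternative. In our problem the design reveals the hidden signs under both hypotheses, and the proof must control how much of that information reaches each machine.

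## 2. ESTIMATION PROCEDURES AND THEIR PROPERTIES

Let $\mathcal P$ be the class of laws that satisfy (1.1) and Conditions (1)–(4) of the Appendix. Let $f$ be the density of $U$, and put

$$\Omega(u)=E(XX^T\mid U=u),\qquad \pi(u)=\Omega^{-1}(u)E(XZ^T\mid U=u),$$

$$\eta=Z-\pi(U)^TX,\qquad \Sigma=E\eta\eta^T.$$

The functions $a$ and $\pi$ have smoothness $s$ and $t$. No smoothness is assumed for $f$ or $\Omega$. Throughout,

$$\alpha=\frac sd>\frac12,\qquad \beta=\frac td\in\Big[0,\frac12\Big],\qquad \gamma=\alpha+\beta,\qquad K_*=n^{1/(2\gamma)},\qquad \ell=\log n .$$

The $n=mN$ observations are independent and identically distributed. Limits are taken as $n\to\infty$, and $m,N,b$ may depend on $n$ in any way.

A protocol may use a random seed that is independent of the data and known to everyone. In a *one-stage* protocol, each machine sends $b$ bits that depend only on its own sample and the seed. In an *interactive* protocol, the machines write bits on a public board. The board and the seed determine who writes next and when to stop, and the bit written may also depend on the writer's sample. No machine writes more than $b$ bits. In both cases the estimator is a function of the transmitted bits and the seed.

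We say that $\hat\theta$ *matches the pooled estimator* if $\sqrt n(\hat\theta-\theta)$ is bounded in probability uniformly over $\mathcal P$ and, for each law in $\mathcal P$,

$$\sqrt n(\hat\theta-\theta)\ \xrightarrow{\ d\ }\ N\big(0,\ \Sigma^{-1}E(\varepsilon^2\eta\eta^T)\Sigma^{-1}\big).$$

For homoscedastic errors this covariance is the semiparametric efficiency bound; see Ahmad, Leelahanon and Li (2005).

### 2.1. *An Averaging Procedure*

A *level* is an integer of the form $k=2^{jd}$, $j\ge0$. At level $k$ we divide $[0,1]^d$ into $k$ equal cubes, called cells. Let $\mathcal S_k$ be the space of variables $X^Th(U)$, where $h$ is a polynomial of degree at most $q=\lceil s\rceil-1$ on each cell. Let $\Pi_k$ be the $L_2$ projection on $\mathcal S_k$. With $V=(Z^T,Y)^T$, write $\Pi_kV=g_k(U)^TX$, and let $\pi_k$ consist of the first $p'$ columns of $g_k$. Our procedures estimate

$$\Psi_k=E\{(Z-\Pi_kZ)V^T\}.$$

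From an estimator $\hat\Psi=(\hat\Sigma,\hat c)$, with last column $\hat c$, we form $\hat\theta=\hat\Sigma^{-1}\hat c$.

Averaging does not reduce bias, so we need a nearly unbiased estimator of $g_k$. For a cell $Q$ with center $u_Q$, let $\phi_Q$ list the products of the components of $X$ with the monomials of degree at most $q$ in $k^{1/d}(U-u_Q)$, multiplied by $1(U\in Q)$. Put

$$G_Q=kE\phi_Q\phi_Q^T,\qquad H_Q=kE\phi_QV^T .$$

The polynomial coefficients of $g_k$ on $Q$ are $G_Q^{-1}H_Q$. Under our conditions the eigenvalues of $G_Q$ lie in a fixed interval $[\Lambda_0,\Lambda_1]\subset(0,\infty)$.

Split a given sample into $L+1$ batches of equal size, where $L$ is a sufficiently large multiple of $\ell$. Let $\hat G_{Q,1},\dots,\hat G_{Q,L}$ and $\hat H_Q$ be the empirical versions of $G_Q$ and $H_Q$ from the separate batches. The *pilot* $\hat g_k$ has coefficients

$$\Lambda_1^{-1}\sum_{j=0}^{L}\ \prod_{i=1}^{j}\big(I-\hat G_{Q,i}/\Lambda_1\big)\ \hat H_Q , \tag{2.1}$$

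and $\hat\pi_k$ denotes its first $p'$ columns. Removing bias by independent factors in this way follows Robins *et al.* (2008) and Kong and Valiant (2018).

Let $k_0$ be the largest level not exceeding $N/\ell^5$, and let $k_1\ge k_0$ be a level. Machine $j$ splits its sample into two parts of size $\nu_0=\lfloor N/\ell\rfloor$ and a remainder $\mathcal E_j$. It computes a pilot $\hat\pi^j$ at level $k_1$ from the first part and a pilot $\hat g^j$ at level $k_0$ from the second, as in the double cross-fitting of Newey and Robins (2018). It sends

$$\hat\Psi^j=\frac1{|\mathcal E_j|}\sum_{i\in\mathcal E_j}\{Z_i-\hat\pi^j(U_i)^TX_i\}\{V_i-\hat g^j(U_i)^TX_i\}^T. \tag{2.2}$$

The averaging procedure takes $k_1=k_0$ and uses $\hat\Psi_A=m^{-1}\sum_j\hat\Psi^j$. Here and below, real numbers are sent with $O(\ell^2)$ binary digits.

**THEOREM 1.** *Under Conditions (1)–(4), if $N\ge\ell^6K_*$, the averaging procedure matches the pooled estimator. It uses $O(\ell^2)$ bits per machine.*

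All proofs are in the Appendix.

### 2.2. *A One-Stage Procedure for Small Local Samples*

If $N$ is much smaller than $K_*$, the level $k_0$ is too coarse. We correct for the finer levels with a few raw observations.

Assume $b\ge\ell^{20}$. If $b\ge N\ell^3$, all observations can be sent and Theorem 1 can be applied with $m=1$. We adopt this rule here and in Subsection 2.3. Otherwise put $b'=\lfloor b/\ell^6\rfloor$, and let $k_2$ be the largest level not exceeding $\min\{\ell K_*,(mb')^{1/(2\alpha)}\}$.

For a level $k$ and $k'=2^dk$, orthogonality gives $\Psi_k-\Psi_{k'}=k^{-1}\sum_Q\Delta_Q$, where the sum is over the cells of level $k$ and

$$\Delta_Q=kE\big\{(\pi_{k'}-\pi_k)(U)^TXX^T(g_{k'}-g_k)(U)\,1(U\in Q)\big\}. \tag{2.3}$$

Number the observations by cycling through the machines. For each level $k_1\le k<k_2$, put

$$\nu_k=\max\{mb',\lceil\ell^2k^{1+2\beta}\rceil\},\qquad J_k=\lceil kmb'/\nu_k\rceil ,$$

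and use the seed to draw a simple random sample of $J_k$ cells. Among the first $3\nu_k$ observations, the machines send those that fall in the selected cells, together with their numbers.

For a selected cell, estimate (2.3) as follows. The first $\nu_k$ observations give $\hat\pi_{k'}-\hat\pi_k$, the next $\nu_k$ give $\hat g_{k'}-\hat g_k$, and an average over the last $\nu_k$ replaces the expectation. Only observations in that cell enter the calculation. Let $\hat\Gamma_k$ be the mean of these $J_k$ estimates. The one-stage procedure takes $k_1=k_0$ and uses

$$\hat\Psi=\hat\Psi_A-\sum_{k_1\le k<k_2}\hat\Gamma_k . \tag{2.4}$$

**THEOREM 2.** *Under Conditions (1)–(4), if $b\ge\ell^{20}N^{1-2\beta}$, the one-stage procedure uses at most $b$ bits per machine and matches the pooled estimator.*

### 2.3. *A Two-Stage Procedure*

In the first stage, each machine posts $b'$ observations from the first part of its sample. From these $mb'$ observations every machine computes the same pilot $\hat\pi$, at the largest level $k_1\le mb'/\ell^4$. In the second stage, each machine posts (2.2), with this common pilot in place of $\hat\pi^j$, and the results are averaged. If $k_1<k_0$, we use the averaging procedure instead.

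The pilot for $\pi$ must be shared, because no machine can reach the level $k_1$ alone. The pilots $\hat g^j$ remain private, so that their errors cancel across machines.

**THEOREM 3.** *Under Conditions (1)–(4), if $b\ge\ell^{20}$ and $mb\ge\ell^{20}K_*$, the two-stage procedure uses at most $b$ bits per machine and matches the pooled estimator.*

### 2.4. *Optimality of the Procedures*

For a class $\mathcal C$ of laws, let $R_O(\mathcal C)$ be the infimum of the numbers $r$ for which some one-stage protocol has $P(|\hat\theta-\theta|>r)\le1/4$ for all $P\in\mathcal C$. Define $R_I(\mathcal C)$ in the same way for interactive protocols. Let $\mathcal P_0$ be the subclass of $\mathcal P$ with $f\equiv1$ and $\Omega\equiv I$. Put

$$F_O(b)=1+\min\Big\{\Big(\frac{K_*}{N}\Big)^{\gamma/(2\gamma+1)},\ \Big(\frac{N^{1-2\beta}}{b}\Big)^{1/(4\beta+2)}\Big\},\qquad F_I(b)=1+\Big(\frac{K_*}{N+mb}\Big)^{\gamma/(2\gamma+1)} .$$

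**THEOREM 4.** *Under Conditions (1)–(4), there is $c>0$ such that, for all large $n$, all factorizations $n=mN$ and all $b\ge1$,*

$$R_O(\mathcal P_0)\ge c\,n^{-1/2}F_O(b\ell^2),\qquad R_I(\mathcal P_0)\ge c\,n^{-1/2}F_I(b\ell^4).$$

*The same bounds, divided by $\ell^{1/2}$, hold for the subclass of $\mathcal P_0$ in which $\varepsilon$ is standard normal and independent of the covariates.*

These bounds also apply to the larger class $\mathcal P$. If $N/K_*\to0$ and $b\ell^2/N^{1-2\beta}\to0$, no one-stage protocol is uniformly root-$n$ consistent. If $(N+mb\ell^4)/K_*\to0$, no interactive protocol is, whatever its number of rounds. Together with Theorems 1–3, this proves the three statements in the Introduction.

On $\mathcal P_0$ the lower bounds are attained outside the root-$n$ region as well.

**THEOREM 5.** *Under Conditions (1)–(4), for all large $n$, all factorizations $n=mN$ and all $b\ge\ell^{20}$,*

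$$c\,\ell^{-2}\le\frac{\sqrt n\,R_O(\mathcal P_0)}{F_O(b)}\le C\ell^5,\qquad c\,\ell^{-2}\le\frac{\sqrt n\,R_I(\mathcal P_0)}{F_I(b)}\le C\ell^5 .$$

*The upper bounds hold on every subclass of $\mathcal P$ on which the function $f\Omega$ is known.*

The thresholds can also be read as conditions on smoothness.

**COROLLARY.** *Assume Conditions (1)–(4), so that $s>d/2\ge t$, and let $b=\lceil\ell^A\rceil$ for a fixed $A\ge26$. Uniform root-$n$ estimation is possible for every choice of $(m,N)$ by one-stage protocols if and only if $t=d/2$. It is possible for every choice by interactive protocols if and only if $s+t\ge d$.*

A function with smoothness $t>d/2$ also has smoothness $d/2$, so the positive statements cover smoother designs.

## 3. EXAMPLES

The following values come from Theorems 1–5, with logarithmic factors omitted.

**EXAMPLE 1.** Let $d=1$, $s=2$ and $t=0$, which is the setting of a local linear fit without smoothness of the design. Averaging works with up to $n^{3/4}$ machines. With $n^{4/5}$ machines, a root-$n$ one-stage protocol needs $N=n^{1/5}$ bits from each, while two stages need only a power of $\log n$. With that smaller budget, the best one-stage rate on $\mathcal P_0$ is $n^{-12/25}$.

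**EXAMPLE 2.** Let $d=3$, $s=2$, $t=0$ and $m=N=n^{1/2}$. Root-$n$ estimation takes $n^{1/2}$ bits per machine in one stage and $n^{1/4}$ bits with interaction. With a logarithmic budget, the best rate on $\mathcal P_0$ is $n^{-3/7}$ in both cases.

**EXAMPLE 3.** Consider the partially linear model with $d=4$, $s=3$, $t=1$ and $N=n^{1/3}$. One stage takes $N^{1/2}$ bits per machine, so the smoothness of $E(Z\mid U)$ permits some compression. Two stages need only a power of $\log n$.

## 4. FINAL REMARKS

When the pieces of the sample are neighborhoods of the index, each piece resolves the coefficient functions finely on a small region. A random piece resolves them only at level $N$. Theorem 4 shows that, for $t<d/2$, no short message can make up for this without feedback.

Several questions remain. We have not treated $s\le d/2$. For unknown $f\Omega$ we have found the root-$n$ thresholds, but not the minimax rates on the other side of them. The powers of $\log n$ have not been optimized. The procedure of Subsection 2.2 uses the common seed and the values of $s$ and $t$, and we do not know whether it can do without them. Finally, we count bits written and not bits read; in the two-stage procedure each machine reads all first-stage messages.

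## APPENDIX

The class $\mathcal P$ is defined by the following conditions, where $\kappa$ is a fixed constant that is sufficiently large in terms of $d,p,p',s,t$.

(1) $\kappa^{-1}\le f\le\kappa$ on $[0,1]^d$.

(2) The conditional second moment matrix of $(X^T,Z^T)^T$ given $U$ has all eigenvalues at least $\kappa^{-1}$.

(3) $E(|X|^4+|Z|^4+Y^4\mid U)\le\kappa$ and $|\theta|\le\kappa$.

(4) The entries of $a$ and $\pi$ have Hölder norms at most $\kappa$, of orders $s>d/2$ and $t\in[0,d/2]$ respectively. For $t=0$ this means only that $\pi$ is bounded.

Constants $c,C>0$ depend only on $d,p,p',s,t,\kappa$. Put $w=(-\theta^T,1)^T$, $g=(\pi,\ a+\pi\theta)$ and $a_k=g_kw$. Let $\Sigma_k$ consist of the first $p'$ columns of $\Psi_k$. Note that

$$\hat\theta-\theta=\hat\Sigma^{-1}\hat\Psi w. \tag{A.1}$$

Lemmas 1–4 are used for the upper bounds.

**LEMMA 1.** *We have $\sup|a_k-a|\le Ck^{-\alpha}$, $\sup|g_k-g|\le Ck^{-\beta}$, $|\Psi_kw|\le Ck^{-\gamma}$ and $\Sigma_k\ge\Sigma\ge\kappa^{-1}I$. For each fixed law, $\pi_k\to\pi$ in $L_2$.*

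*Proof.* The quadratic form of $G_Q$ at the coefficients of a polynomial $h$ is $k\int_Qh^Tf\Omega h$. By Conditions (1)–(3) it is comparable to the squared norm of those coefficients. This gives $\Lambda_0$ and $\Lambda_1$.

Since $E\{X(V-g(U)^TX)^T\mid U\}=0$, we have $H_Q=kE\{\phi_QX^Tg(U)\}$. So on each cell the map $g\mapsto g_k$ is linear, bounded in the supremum norm, and reproduces polynomials of degree $q$. Taylor's theorem gives the first two bounds. Moreover,

$$\Psi_kw=\int(\pi-\pi_k)^Tf\Omega\,(a-a_k),\qquad \Sigma_k=\Sigma+\int(\pi-\pi_k)^Tf\Omega\,(\pi-\pi_k),$$

which, with Condition (2), gives the next two. The last assertion holds because piecewise polynomials are dense in $L_2$. ∎

When $f\Omega$ is known, so is $G_Q$. In the proof of Theorem 5 we then replace (2.1) by $G_Q^{-1}\hat H_Q$, with $\hat H_Q$ computed from the whole pilot sample. We call this the known-design pilot.

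**LEMMA 2.** (a) *If, for each cell $Q$ of one level, $T_Q$ depends only on the observations that fall in $Q$ and their numbers, then $\mathrm{Var}(\sum T_Q)\le C\sum\mathrm{Var}(T_Q)$.*

(b) *Let $\hat g_k$ be a pilot based on $\nu\le n$ observations, and put $v=k\ell/\nu$. Suppose that $v$ is below a sufficiently small constant, or that the known-design pilot is used. Then, for each cell $Q$ and each fixed function $h$,*

$$\sup|E\hat g_k-g_k|\le n^{-3},\qquad E\sup_Q|\hat g_k-g_k|^2\le Cv,\qquad E\Big|\int(\hat g_k-g_k)^Th\Big|^2\le\frac{C\ell}{\nu}\int|h|^2 .$$

*Proof.* (a) For $k<2\kappa$ use the Cauchy–Schwarz inequality. Otherwise each cell has probability at most $\kappa/k\le1/2$. Consider one observation and variables $S,S'$ that vanish outside two distinct cells $Q,Q'$. Then $\mathrm{Cov}(S,S')=-ES\,ES'$ and $(ES)^2\le(2\kappa/k)\mathrm{Var}(S)$, and likewise for $S'$. So their correlation is at most $2\kappa/k$ in absolute value. For a sequence of independent pairs, the maximal correlation between the two sequences is the largest maximal correlation of a pair (Witsenhausen, 1975). Hence $|\mathrm{Corr}(T_Q,T_{Q'})|\le2\kappa/k$, and (a) follows.

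(b) By Condition (3), each of $\hat G_{Q,i}$ and $\hat H_Q$ is unbiased with mean squared error at most $Cv$. This proves the first two claims for the known-design pilot.

For (2.1), put $A=I-G_Q/\Lambda_1$, $\hat A_i=I-\hat G_{Q,i}/\Lambda_1$ and $c_0=\Lambda_0/(2\Lambda_1)$. Then $\|A\|\le1-2c_0$, and $(E\|\hat A_i\|^2)^{1/2}\le1-c_0$ when $v$ is small. By independence, (2.1) has mean $(I-A^{L+1})G_Q^{-1}H_Q$, which gives the bias bound. Telescoping gives

$$\big(E\|\hat A_1\cdots\hat A_j-A^j\|^2\big)^{1/2}\le Cj(1-c_0)^{j-1}v^{1/2}.$$

Summing over $j$ gives the second claim.

By (a), each entry of $\int(\hat g_k-g_k)^Th$ has variance at most $Cv\sum_Q(\int_Q|h|)^2\le C(v/k)\int|h|^2$. The squared bias is smaller than this, so the third claim follows. ∎

In Lemmas 3 and 4 we assume $N\ge\ell^{17}$ and, wherever $b'$ occurs, $\ell^{20}\le b<N\ell^3$. This covers all their uses. Let $\nu_1$ be the size of the sample used for the pilot of $\pi$. Thus $\nu_1=\nu_0$ for private pilots and $\nu_1=mb'$ for a common pilot. Put $v_1=k_1\ell/\nu_1$ and

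$$\tilde Z=Z-\Pi_{k_1}Z,\qquad \tilde V=V-\Pi_{k_0}V.$$

Let $\bar\Psi$ be the average of $\tilde Z\tilde V^T$ over $\bigcup_j\mathcal E_j$. Then $E\bar\Psi=\Psi_{k_1}$ and $E|\bar\Psi-\Psi_{k_1}|^2\le C/n$.

**LEMMA 3.** *Let $k_1\ge k_0$, and suppose that Lemma 2(b) applies to the pilot of $\pi$. With private or common pilots of $\pi$,*

$$E|(\hat\Psi_A-\bar\Psi)w|^2\le C\,\frac{\ell^2v_1+\ell^{-1}}{n},\qquad E|\hat\Psi_A-\bar\Psi|^2\le C\Big(\frac{\ell^2v_1}{n}+\frac1\ell\Big).$$

*Proof.* Write $D_1^j=\hat\pi^j-\pi_{k_1}$ and $D_2^j=\hat g^j-g_{k_0}$. The difference $\hat\Psi_A-\bar\Psi$ is an average of terms

$$-(D_1^j)^TX\tilde V^T-\tilde ZX^TD_2^j+(D_1^j)^TXX^TD_2^j .$$

Given the pilots, these terms are independent. The two pilots are independent, and $v_0=k_0\ell/\nu_0\le2\ell^{-3}$. By Lemma 2 and Condition (3), the expected conditional variance of the average is at most $C(v_1+v_0+v_1v_0)/n$.

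The middle term has conditional mean zero, since $\tilde Z$ is orthogonal to $\mathcal S_{k_0}$. The conditional mean of the average is therefore $M_2-M_1$, where

$$M_1=\frac1m\sum_j\int(D_1^j)^Tf\Omega\,(g-g_{k_0}),\qquad M_2=\frac1m\sum_j\int(D_1^j)^Tf\Omega\,D_2^j .$$

Given the $D_1^j$, the terms of $M_2$ are independent. Lemma 2(b) gives

$$E|M_2|^2\le C\{\ell/(m\nu_0)+n^{-6}\}v_1\le C\ell^2v_1/n.$$

Similarly, $E|M_1|^2$ is at most $C\ell^2/n$ for private pilots and at most $C\ell/(mb')$ for a common pilot. For $M_1w$, the function $g-g_{k_0}$ is replaced by $a-a_{k_0}$. This multiplies both bounds by $k_0^{-2\alpha}\le C\ell^5/N$. Since $N\ge\ell^{17}$ and $b'\ge\ell^{14}-1$, the lemma follows. ∎

**LEMMA 4.** *Let $\bar k=\max(k_1,k_2)$. With probability tending to one, the messages for (2.4) have at most $b$ bits per machine. Moreover,*

$$E\Big|\sum_{k_1\le k<k_2}\hat\Gamma_k-(\Psi_{k_1}-\Psi_{\bar k})\Big|^2\le\frac{C\ell^4k_1^{-2\beta}}{mb'},\qquad \bar k^{-2\gamma}\le\frac{C}{n\ell}+\frac{Ck_1^{-2\beta}}{mb'} .$$

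*Proof.* Since $1+2\beta<2\gamma$ and $k\le\ell K_*$, we have $3\nu_k\le n$ for large $n$. A machine holds at most $4\nu_k/m$ of the first $3\nu_k$ observations, and each falls in a selected cell with probability at most $\kappa J_k/k$. As $k^{2\beta}\le k_2^{2\alpha}\le mb'$, the expected number sent at level $k$ is at most $C\ell^2b'$. By the Chernoff bound, with probability tending to one no machine exceeds twice this amount at any level. There are $O(\ell)$ levels, so each machine sends $O(\ell^5b')=o(b)$ bits.

The estimate of $\Delta_Q$ is a product of three independent matrices. Two estimate coefficient matrices of size $O(k^{-\beta})$, by Lemma 1, and the third estimates a bounded Gram matrix. Each has mean squared error at most $Cv$, where $v=k\ell/\nu_k\le k^{-2\beta}/\ell$. Hence the product has bias $O(n^{-3})$ and mean squared error at most $Ck^{-2\beta}v$. By Lemma 2(a), the variance of $\hat\Gamma_k$ given the selected cells is at most

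$$Ck^{-2\beta}v/J_k\le C\ell k^{-2\beta}/(mb').$$

The selection adds no error if $J_k=k$. Otherwise $\nu_k\le2\ell^2k^{1+2\beta}$, and it adds variance at most

$$\max_Q|\Delta_Q|^2/J_k\le Ck^{-4\beta}\nu_k/(kmb')\le C\ell^2k^{-2\beta}/(mb').$$

The triangle inequality over the levels gives the first bound. The second follows from $\bar k^{-2\gamma}\le\min\{k_2^{-2\gamma},k_1^{-2\beta}k_2^{-2\alpha}\}$ and the definition of $k_2$. ∎

*Finite precision.* With probability tending to one, all coordinates of all observations are at most $n$ in absolute value. All levels that we use are $O(n^2)$. Given the cell memberships, each statistic is a polynomial in the observations, and on this event its value and gradient are bounded by $n^{O(\ell)}$. Truncating the binary expansion of $U$ preserves cell membership. So $O(\ell^2)$ digits per number change $\hat\Psi$ by at most $1/n$. If a number is out of range, a budget would be exceeded, or $\hat\Sigma$ is singular, the protocol outputs zero.

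**Proof of Theorems 1–3.** We claim that in each case there is a level $k\ge k_0$ with $k^{-\gamma}=o(n^{-1/2})$ such that, uniformly over $\mathcal P$,

$$\hat\Psi=\Psi_k+o_P(1),\qquad \hat\Psi w=\Psi_kw+(\bar\Psi-E\bar\Psi)w+o_P(n^{-1/2}). \tag{A.2}$$

In Theorem 1, take $k=k_0\ge c\ell K_*$. Then $v_1\le2\ell^{-3}$, and Lemma 3 gives (A.2). Since $\gamma>1/2$, the hypothesis of Theorem 1 holds when $m=1$. This also settles the case $b\ge N\ell^3$ of Theorems 2 and 3.

In Theorem 2, take $k=\bar k$ and use Lemmas 3 and 4, noting that

$$\frac{\ell^4k_0^{-2\beta}}{mb'}\le\frac{C\ell^{15}N^{1-2\beta}}{nb}=o(1/n).$$

In Theorem 3, we have $k_1\ge c\ell^{10}K_*$. If $k_1<k_0$, Theorem 1 applies. Otherwise take $k=k_1$ and use Lemma 3 with $v_1\le\ell^{-3}$.

Uniform root-$n$ consistency now follows from (A.1), (A.2) and Lemma 1. Since $k_0\to\infty$, for each fixed law we have $\Sigma_k\to\Sigma$ and $\tilde Z\tilde V^Tw\to\eta\varepsilon$ in $L_2$. The sets $\mathcal E_j$ contain $n(1-o(1))$ observations. The central limit theorem for $\eta\varepsilon$ completes the proof. ∎

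Lemmas 5–8 are used for the lower bounds. We write $\mathrm{KL}$ for Kullback–Leibler divergence, $I$ for mutual information, $\mathrm{Ent}$ for entropy, and $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Total variation distance is at most $H$, and $H^2\le\mathrm{KL}\le\chi^2$. By Pinsker's inequality,

$$(E_{P'}y)^2\le2\sigma^2\,\mathrm{KL}(P'\|P)\qquad\text{if }E_Py=0\text{ and }|y|\le\sigma. \tag{A.3}$$

Let $T$ be the transcript of a deterministic protocol, that is, the list of all transmitted bits. The inputs that produce a given transcript form a product set over the machines.

The first lemma is due to Jayram (2009). We include its short proof.

**LEMMA 5.** *Let the machines have independent inputs, each with two possible laws, called off and on. Let $p_A$ be the law of $T$ when exactly the machines in $A$ are on. Then $H^2(p_{\{1,\dots,m\}},p_\emptyset)\le4\sum_jH^2(p_{\{j\}},p_\emptyset)$.*

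*Proof.* Put $h_A=\sqrt{p_A}-\sqrt{p_\emptyset}$. For disjoint $A,B$, the product structure gives $p_Ap_B=p_{A\cup B}\,p_\emptyset$, so $\|h_{A\cup B}\|^2=\|h_A-h_B\|^2$. For a partition into $2r$ blocks,

$$\sum_{i<j}\|h_{A_i}-h_{A_j}\|^2\le2r\sum_i\|h_{A_i}\|^2.$$

A uniformly random pairing of the blocks contains each pair with probability $1/(2r-1)$. So merging along some pairing multiplies $\sum\|h_{A_i}\|^2$ by at most $2r/(2r-1)$. Start from the singletons, add empty blocks to reach a power of two, and iterate. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

The next lemma is a form of the distributed data processing inequality of Braverman *et al.* (2016); see also Acharya *et al.* (2023).

**LEMMA 6.** *Let $\xi_1,\dots,\xi_K$ be independent signs, not necessarily fair, and let machine $j$ hold $(D_{ji})_{i\le K}$. Suppose that the $D_{ji}$ are independent given $\xi$ and that the law of $D_{ji}$ depends only on $\xi_i$. Suppose also that both likelihood ratios between its two laws are within $\sigma$ of one. Then $I(\xi;T)\le16\sigma^2\,\mathrm{Ent}(T)$.*

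*Proof.* If a sign has prior weights $u,1-u$ and conditional laws $P,P'$, its mutual information with the observation is at most

$$u(1-u)\sum\frac{(P-P')^2}{uP+(1-u)P'}\le2H^2(P,P').$$

Let $P_\xi$ be the law of $T$ given $\xi$, and let $\xi^{(i)}$ be $\xi$ with its $i$th sign reversed. By independence,

$$I(\xi;T)\le\sum_iI(\xi_i;T\mid\xi_{-i})\le2\sum_iE\,H^2(P_\xi,P_{\xi^{(i)}}).$$

Fix $\xi$. By Lemma 5, $H^2(P_\xi,P_{\xi^{(i)}})$ is at most four times the sum over $j$ of the squared distances caused by changing only the law of $D_{ji}$. If $\Lambda_{ji}$ is the likelihood ratio of that change, each such squared distance is at most

$$E_\xi\{E_\xi(\Lambda_{ji}-1\mid T)\}^2\le2\sigma^2I_\xi(D_{ji};T),$$

by (A.3). The $D_{ji}$ are independent given $\xi$, so these informations sum to at most the conditional entropy of $T$. Average over $\xi$. ∎

The next lemma shows that information about the signs is of little use to a machine that observes only a small fraction of them. The identity (A.4) and the reduction to one coordinate follow Hadar *et al.* (2019). We need the factor $\lambda$ on one of the two terms.

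**LEMMA 7.** *Under $P$, let $(\xi_i,B_i)$, $i\le K$, be independent discrete pairs. Let the $i$th pair have density $1+x_i(\xi_i)y_i(B_i)$ with respect to the product of its marginals, where*

$$Ex_i=Ey_i=0,\qquad |x_i|\le2,\qquad |y_i|\le\sigma\le1/4,\qquad Ey_i^2\le\lambda\sigma^2 .$$

*Let $T$ take finitely many values, with $P(T=\tau\mid\xi,B)=\varphi_\tau(\xi)\psi_\tau(B)$. Let $\bar P$ have the same marginals of $\xi$ and $B$ and the same conditional law of $T$, but make $\xi$ and $B$ independent. Then*

$$\mathrm{KL}(P_{\xi T}\|\bar P_{\xi T})\le32\sigma^2\{I(B;T\mid\xi)+\lambda I(\xi;T\mid B)\}.$$

*Proof.* Write $D_W=\mathrm{KL}(P_W\|\bar P_W)$ for any list $W$ of variables. Under $\bar P$, $\xi$ and $B$ are independent given $T$. Hence $I(\xi;B\mid T)=D_{\xi BT}+D_T-D_{\xi T}-D_{BT}$. Also $D_{\xi BT}=I(\xi;B)$. Therefore

$$S:=I(\xi;T)-I(\xi;T\mid B)=I(\xi;B)-I(\xi;B\mid T)=D_{\xi T}+D_{BT}-D_T. \tag{A.4}$$

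Since $D_{BT}\ge D_T$, it suffices to bound $S$.

First let $K=1$, and allow $T$ to be countably valued. Put $\bar x=\bar E(x\mid T)$ and $\bar y=\bar E(y\mid T)$. The density of $P_{\xi T}$ with respect to $\bar P_{\xi T}$ is $1+x\bar y$, and the corresponding density for $(B,T)$ is $1+\bar xy$. So

$$S\le\bar E(x^2\bar y^2)+\bar E(\bar x^2y^2).$$

By (A.3), $\bar E\bar y^2\le2\sigma^2\bar I(B;T)$ and $\bar E\bar x^2\le8\bar I(\xi;T)$, where $\bar I$ is computed under $\bar P$. The variational formula for $\mathrm{KL}$, applied to $y^2/\sigma^2\in[0,1]$, gives

$$\bar E(y^2\mid T)\le2\lambda\sigma^2+\sigma^2\,\mathrm{KL}(\bar P_{B\mid T}\|P_B).$$

Using also $x^2,\bar x^2\le4$, we obtain $S\le12\sigma^2\bar I(B;T)+16\lambda\sigma^2\bar I(\xi;T)$. Since $d\bar P/dP\le2$,

$$\bar I(B;T)\le\bar I(B;T\mid\xi)\le\bar E\,\mathrm{KL}(P_{T\mid\xi B}\|P_{T\mid\xi})\le2I(B;T\mid\xi).$$

The same holds with $\xi$ and $B$ exchanged. This proves the bound on $S$ for $K=1$.

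For general $K$, put $T_i=(T,\xi_{<i},B_{>i})$. Given $(\xi_{\le i},B_{\ge i})$, the variables $\xi_{>i}$ and $B_{<i}$ are independent, with laws that depend only on $B_{>i}$ and $\xi_{<i}$ respectively. So the conditional law of $T_i$ given $(\xi_i,B_i)$ again factorizes, and the case $K=1$ bounds

$$S_i=I(\xi_i;T_i)-I(\xi_i;T_i\mid B_i).$$

By the independence of the pairs and the chain rule, $\sum_iI(\xi_i;T_i)\ge I(\xi;T)$, and

$$\sum_iI(\xi_i;T_i\mid B_i)\le\sum_iI(\xi_i;T\mid\xi_{<i},B)=I(\xi;T\mid B),$$

$$\sum_iI(B_i;T_i\mid\xi_i)\le\sum_iI(B_i;T\mid\xi,B_{>i})=I(B;T\mid\xi).$$

Thus $S\le\sum_iS_i$, and summing the bounds on the $S_i$ completes the proof. ∎

We apply these lemmas to an auxiliary experiment. Let $K\ge N$ and $\lambda=N/K$, and let $\xi$ be uniform on $\{-1,1\}^K$. For each $i\le K$, machine $j$ receives two lists of signs, $A_{ji}$ and $B_{ji}$. All lengths are independent Poisson$(\lambda)$ variables, independent of $\xi$. Given $\xi$, the signs are independent. Those in $A_{ji}$ have mean $\rho\xi_i$. Those in $B_{ji}$ have mean $0$ under the null hypothesis and mean $\delta\xi_i$ under the alternative.

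**LEMMA 8.** *Let $0<\delta\le\rho\le1/2$ and $\ell\delta\le1/12$. For any deterministic interactive protocol with $b$ bits per machine, the total variation distance between the two laws of $T$ is at most*

$$C\Big\{\frac{nN\rho^2\delta^2}{K}+\ell^2\delta^2mb+\frac{\ell^4\,n\,mb\,\rho^2\delta^2}{K}\Big\}^{1/2}+o(1).$$

*For a one-stage protocol, the third term in the braces can be omitted.*

*Proof.* Modify the experiment so that lists longer than $\ell$ contain fair signs. Such a list occurs with probability at most $2n/\lfloor\ell\rfloor!=o(1)$. The modification preserves independence over $(j,i)$ given $\xi$. The log likelihood ratios for $\xi_i$ are now bounded by $3\ell\rho$ for $A_{ji}$ and by $3\ell\delta$ for $B_{ji}$.

Let $Q_\pm$ be the laws of $B_{ji}$ given $\xi_i=\pm1$ under the alternative. Put

$$\mu_{ji}=E(\xi_i\mid A_{ji}),\qquad \bar Q_{ji}=\tfrac12(1+\mu_{ji})Q_++\tfrac12(1-\mu_{ji})Q_- .$$

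Call machine $j$ *on* if its lists follow the alternative. Call it *off* if each $B_{ji}$ is instead drawn from $\bar Q_{ji}$, independently of everything else given $A_{ji}$. A machine cannot tell these two states apart from its own data.

*Step 1: from the null hypothesis to all machines off.* For a list of signs $z_1,\dots,z_r$ with $r\le\ell$, the density of $\bar Q_{ji}$ with respect to the null law is

$$\sum_{|\mathcal I|\text{ even}}\delta^{|\mathcal I|}\prod_{u\in\mathcal I}z_u+\mu_{ji}\sum_{|\mathcal I|\text{ odd}}\delta^{|\mathcal I|}\prod_{u\in\mathcal I}z_u ,$$

where $\mathcal I$ ranges over the subsets of $\{1,\dots,r\}$. The products are orthonormal. Averaging over the Poisson length bounds the $\chi^2$ divergence by $\cosh(\lambda\delta^2)-1+\mu_{ji}^2\sinh(\lambda\delta^2)$. By (A.3), $E\mu_{ji}^2\le2I(\xi_i;A_{ji})\le2\lambda\rho^2$. So the $\mathrm{KL}$ divergence between the laws of all the data is at most

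$$5mK\lambda^2\rho^2\delta^2=5nN\rho^2\delta^2/K.$$

*Step 2: switching on one machine.* Let only machine $j$ be on, and condition on $A_j=(A_{ji})_i$. The pairs $(\xi_i,B_{ji})$ are independent and have the form required in Lemma 7, with

$$x_i=\xi_i-\mu_{ji},\qquad y_i=(Q_+-Q_-)/(2\bar Q_{ji}).$$

Here $|y_i|\le(e^{3\ell\delta}-1)/2\le3\ell\delta=:\sigma$. Also $y_i=0$ on the empty list, so $Ey_i^2\le\lambda\sigma^2$. Integrating out the other machines gives the factorization of $T$. The law $\bar P$ is the one with all machines off. Hence the $\mathrm{KL}$ divergence between the two laws of $(\xi,T)$ is at most

$$C\ell^2\delta^2\{I(B_j;T\mid\xi,A_j)+\lambda I(\xi;T\mid A_j,B_j)\}. \tag{A.5}$$

The other machines' data are independent of $B_j$ given $(\xi,A_j)$. Once they are fixed, $T$ has at most $2^b$ values. So the first information in (A.5) is at most $b$.

The second information is at most $C\ell^2\rho^2mb$. If $3\ell\rho\ge1$, this follows from $\mathrm{Ent}(T)\le mb$. Otherwise it follows from Lemma 6, applied given $(A_j,B_j)$. Indeed, the other machines are off, so the likelihood ratio of each of their pairs of lists is that of the $A$-list, which is within $6\ell\rho$ of one.

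*Step 3: switching on all machines.* Given $\xi$, the machines are independent. Apply Lemma 5 for each $\xi$, average, and use (A.5). The squared Hellinger distance between the laws of $T$ with all machines on and all off is at most

$$Cm\ell^2\delta^2(b+\lambda\ell^2\rho^2mb).$$

Since $m\lambda=n/K$, this and Step 1 give the interactive bound.

For a one-stage protocol the messages are independent given $\xi$, so the $\mathrm{KL}$ divergence for $(\xi,T)$ is the sum of those for the separate messages. Apply (A.5) with $T$ replaced by the message of machine $j$. The second information then vanishes, and the sum is at most $C\ell^2\delta^2mb$. ∎

**Proof of Theorem 4.** Take $U$ uniform and $X_1=1$. Let $X_2,\dots,X_p,Z_2,\dots,Z_{p'}$ be independent fair signs with zero coefficients. If $Z_1$ is also a fair sign, $a=0$ and the errors are normal, comparing $\theta_1=0$ with $\theta_1=cn^{-1/2}$ gives the lower bound $cn^{-1/2}$.

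Let $x$ denote $F_O(b\ell^2)-1$ in the one-stage case and $F_I(b\ell^4)-1$ in the interactive case. We may now assume $x\ge1$. In either case this implies $N\ge\ell^2$.

*Choice of parameters.* Put $M=N$ in the one-stage case and $M=N+mb\ell^4$ in the interactive case. Let $K=D^d$ be the smallest $d$th power of an integer with $K\ge Mx^2$. For a small constant $c_1$, put

$$\rho_0=c_1K^{-\beta},\qquad \delta_0=c_1xn^{-1/2}K^{\beta}.$$

Then

$$\delta_0\le Cc_1K^{-\alpha},\qquad nM\rho_0^2\delta_0^2/K\le c_1^4,\qquad \ell^2\delta_0^2mb\le Cc_1^2 . \tag{A.6}$$

The first inequality follows from $x^{2\gamma+1}\le(K_*/M)^\gamma$, and the second from $K\ge Mx^2$. In the one-stage case the third follows from $x^{4\beta+2}\le N^{1-2\beta}/(b\ell^2)$. In the interactive case it follows from the first, because $mb\ell^4\le K$ and $\alpha>1/2$.

*The two hypotheses.* We perturb $a$ and $\pi$ with the same random signs, as in Robins *et al.* (2009). Since $\theta$ must be constant, we use overlapping bumps. Let $\omega$ be smooth and supported in $(-1,1)$, with $\sum_{i\in\mathbb Z}\omega^2(\cdot-i)=1$. Regard $[0,1)^d$ as a torus. For each $e\in\{0,1\}^d$, it is tiled by the $K$ cubes of side $1/D$ with centers $(i+e/2)/D$, $i\in\{0,\dots,D-1\}^d$. Attach independent fair signs to the cubes of all $2^d$ tilings.

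If $u$ lies in the cube of tiling $e$ with center $u'$, let $\xi_e(u)$ be the sign of that cube and put $\omega_e(u)=\prod_j\omega(2D(u_j-u_j'))$. Then $\sum_e\omega_e^2=1$. The function $\Xi=\sum_e\xi_e\omega_e$ is smooth, and its Hölder norms of orders $s$ and $t$ are $O(K^\alpha)$ and $O(K^\beta)$.

Let $S$ be uniform on $\{0,1\}^d$ and independent of $U$. Let $\zeta$ and $Y$ be signs with

$$E(\zeta\mid U,S)=\rho_0\xi_S(U),\qquad E(Y\mid U,S,\zeta)=\sum_e\delta_e\,\omega_e(U)\{\xi_e(U)-\rho_0\zeta\,1(S=e)\}, \tag{A.7}$$

where $\delta_e\in\{0,\delta_0\}$. Put $Z_1=\zeta\omega_S(U)$. Then $E(Z_1\mid U)=2^{-d}\rho_0\Xi(U)$ and $E(Z_1^2\mid U)=2^{-d}$.

If all $\delta_e=0$, model (1.1) holds with $a=0$ and $\theta=0$. If all $\delta_e=\delta_0$, it holds with first coefficient function $\delta_0\Xi$ and $\theta_1=-\rho_0\delta_0$. By (A.6), both laws belong to $\mathcal P_0$ for every choice of signs, provided $c_1$ is small.

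*Reduction to Lemma 8.* Change the $\delta_e$ from $0$ to $\delta_0$ one at a time. At the step for $e$, fix the signs of the other tilings. Let $\mu$ be the sum of the other terms in the second formula of (A.7), so that $|\mu|\le1/2$. For signs $\xi,\zeta$ we have

$$(1+\rho_0\xi\zeta)(\xi-\rho_0\zeta)=(1-\rho_0^2)\xi.$$

Hence the density of $(U,S,\zeta,Y)$ with respect to the uniform law is $p_*\{1+\xi_e(U)g_A\}$ before the step and $p_*\{1+\xi_e(U)(g_A+g_B)\}$ after it, where

$$p_*=\{1+\rho_0\xi_S(U)\zeta\,1(S\ne e)\}(1+Y\mu),$$

$$g_A=\rho_0\zeta\,1(S=e),\qquad g_B=\frac{\delta_0Y\omega_e(U)\{1-\rho_0^2\,1(S=e)\}}{1+Y\mu}.$$

These three functions do not involve the signs of tiling $e$. Under the probability density $p_*$, the index $U$ is uniform, and $g_A$ and $g_B$ have mean zero given $U$. Also $|g_A|\le\rho_0$ and $|g_B|\le2\delta_0$.

Consider the auxiliary experiment with $\rho=2\rho_0$ and $\delta=4\delta_0$. By (A.6) and $K\ge\ell^2$, the conditions of Lemma 8 hold for large $n$. Machine $j$ converts each sign $z$ in $A_{ji}$ into an observation in the $i$th cube of tiling $e$, drawn with density proportional to $p_*(1+zg_A/\rho_0)$. For a sign in $B_{ji}$ it uses $p_*\{1+zg_B/(2\delta_0)\}$. It puts the results in random order and keeps the first $N$.

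The number available is Poisson$(2N)$, so all machines succeed except with probability at most $me^{-N/4}=o(1)$. Each retained observation comes from a uniformly chosen cube and from either kind of list with probability $1/2$. Given the signs of the tilings, the retained observations are therefore independent. Their density is exactly the one before the step under the null hypothesis, and the one after the step under the alternative.

Run the given protocol on these observations. After fixing its seed and all the randomness of the simulation, it is a deterministic protocol of the same type for the auxiliary experiment. By Lemma 8 and (A.6), each step changes the law of $\hat\theta$, averaged over the signs, by at most $Cc_1+o(1)$ in total variation. For small $c_1$, the $2^d$ steps change it by less than $1/2$. So no estimator can, under both hypotheses, have error less than $\rho_0\delta_0/2$ with probability $3/4$. Since $\rho_0\delta_0=c_1^2xn^{-1/2}$, the first assertion follows.

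*Normal errors.* Let $\phi$ be the standard normal density and $\tau=2\ell^{1/2}$. Replace each response $Y$ by a variable with density $\phi(y)\{1+Yy\,1(|y|\le\tau)/\tau\}$. If $Y$ has conditional mean $\mu$, the new response has density

$$\phi(y)\{1+(\mu/\tau)\,y\,1(|y|\le\tau)\}\ \ge\ \phi(y)/2.$$

Using $\int\phi(y)(e^{uy-u^2/2}-1-uy)^2dy=e^{u^2}-1-u^2$, the $\chi^2$ divergence of $N(\mu/\tau,1)$ from this law is at most $C(\delta_0^4+\ell n^{-2})$. By (A.6), $\delta_0^2\le C/N$ and $\delta_0^2\le C/(m\ell^2)$, so $n\delta_0^4\to0$. The transformed sample is thus within $o(1)$ in total variation of a sample with standard normal errors and coefficients $a/\tau$ and $\theta/\tau$. This proves the second assertion. ∎

**Proof of Theorem 5.** The lower bounds follow from Theorem 4. For the upper bounds, we may assume $b<N\ell^3$, since otherwise all observations can be sent. Use known-design pilots, for which $v_1$ need not be small. If $\ell^2v_1/n\to0$, then (A.1) and Lemmas 1 and 3 show that the estimator based on $\hat\Psi_A$ has error of uniform order

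$$k_1^{-\gamma}+n^{-1/2}(1+\ell^2v_1)^{1/2}$$

in probability. By Lemma 4, the correction (2.4) replaces the first term by $\ell^2k_1^{-\beta}(mb')^{-1/2}$. We make three choices, each of which satisfies $\ell^2v_1/n\to0$.

(i) Use private pilots without correction and $k_1\asymp\max\{N,(nN)^{1/(2\gamma+1)}\}$. Then $\ell^2v_1\asymp\ell^4k_1/N$, and the error has order at most

$$\ell^2n^{-1/2}\{1+(K_*/N)^{\gamma/(2\gamma+1)}\}.$$

(ii) Use private pilots with correction and $k_1\asymp N\max\{1,N^{1-2\beta}/b\}^{1/(2\beta+1)}$. Then $k_1^{-2\beta}/(mb)\le Ck_1/(nN)$, and the error has order at most

$$\ell^5n^{-1/2}\{1+(N^{1-2\beta}/b)^{1/(4\beta+2)}\}.$$

(iii) If $mb>N$, use a common pilot and $k_1\asymp\max\{N,(nmb)^{1/(2\gamma+1)}\}$. Then $\ell^2v_1\asymp\ell^9k_1/(mb)$, and the error has order at most

$$\ell^5n^{-1/2}\big[1+\{K_*/(mb)\}^{\gamma/(2\gamma+1)}\big].$$

The better of (i) and (ii) gives the bound on $R_O$. For $R_I$, use (i) if $mb\le N$ and (iii) otherwise. ∎

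**Proof of the Corollary.** If $t=d/2$, Theorem 2 applies. If $t<d/2$, take $N\asymp K_*^{1/2}$; then $F_O(b\ell^2)\to\infty$.

If $s+t\ge d$, then $K_*^2\le n$. So either $N\ge\ell^6K_*$ or $m\ge K_*/\ell^6$, and Theorem 1 or Theorem 3 applies. If $s+t<d$, take $m=N$; then $F_I(b\ell^4)\to\infty$. ∎
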